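\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AP}{\mathcal{P}}
\newcommand{\Frag}{\mathcal{F}}
\newcommand{\ralways}{\boxdot}
\newcommand{\reventu}{\dot{\Diamond}}
\newcommand{\rimplies}{\Rrightarrow}
\newcommand{\runtil}{\mathrel{\dot{\mathcal{U}}}}
\newcommand{\rrelease}{\mathrel{\dot{\mathcal{R}}}}
\newcommand{\until}{\mathrel{\mathcal{U}}}
\newcommand{\Next}{\bigcirc}
\newcommand{\cost}[1]{\lVert #1\rVert}
\newcommand{\mk}{\mathsf{m}}
\newcommand{\back}{\mathrm{back}}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title[How small is a small violation?]{How small is a small violation?\\ Growth exponents in robust reactive synthesis}
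\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust linear temporal logic (rLTL) asks that small violations of an assumption cause only small violations of a guarantee, but it treats all finite numbers of violations alike. We count them and study the optimal gain $\gamma(n)$: the least violation of the guarantee that a controller, designed for the budget $n$, can ensure when the assumption is violated by at most $n$. For every assume--guarantee specification in the efficient fragment of rLTL, either $\gamma$ is eventually infinite or $1+\gamma(n)=n^{\alpha+o(1)}$. It is decidable which case holds, and $\alpha$ can be computed to any precision. If the counted conditions are propositional, then $\alpha$ is a computable rational and the error factor is polylogarithmic. These results follow from a theorem on parity games in which both players own counters with increments and resets. The least bound that one player needs against a bound $n$ for the other, if always finite, is $n^{\alpha}$ up to polylogarithmic factors, for a computable rational $\alpha$. The proof replaces the counters by bets, which yields a game with a semialgebraic value.
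\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A reactive system is designed against a model of its environment, and sooner or later the environment departs from the model. If the specification is an implication in Linear Temporal Logic (LTL), a single departure frees the system from all its obligations. Robust LTL (rLTL), introduced by Tabuada and Neider~\cite{TN} and developed by Anevlavis, Philippe, Neider and Tabuada~\cite{APNT}, responds with five truth values and a robust implication
\begin{equation}
\label{eq:spec}
\varphi\rimplies\psi ,
\end{equation}
which demands that the guarantee $\psi$ be violated no worse than the assumption $\varphi$. The five values separate finitely many violations from none and from infinitely many. They do not separate one violation from a million. This is the reason given in~\cite{APNT} for why rLTL cannot be compared with quantitative notions of robustness.

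An example shows what is lost. The environment raises faults $f$, the controller may order repairs $r$, and the specification is
\begin{equation}
\label{eq:example}
\ralways\neg f\;\rimplies\;\big(\ralways\neg r\wedge\ralways(r\rrelease\neg f)\big).
\end{equation}
Informally, if faults are few, then repairs should be few, and so should the faults between two repairs. A controller that never repairs earns the top rLTL value on every execution, although $n$ faults make it violate the guarantee by an amount of order $n$. A controller that repairs after every $\sqrt n$ faults suffers a violation of order $\sqrt n$, and no controller does better.

In control theory, the function that bounds the deviation of a system in terms of the disturbance is called a \emph{gain}. Each specification~\eqref{eq:spec} has an optimal gain $\gamma(n)$, the best that any controller can achieve against violations of size $n$. We ask how $\gamma$ can grow and whether its growth can be computed. For fixed $n$ and $m$, the inequality $\gamma(n)\le m$ is an ordinary synthesis problem. The difficulty is to understand infinitely many such problems at once.

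We show that $\gamma$ has a growth exponent for every specification~\eqref{eq:spec} in the efficient fragment of~\cite{APNT}, unless it is eventually infinite. The exponent can be computed to any precision. It is an exactly computable rational when the counted conditions are propositional, and every positive rational occurs in this way.

The heart of the paper is a theorem on parity games in which each player must keep their own counters below a bound. The trade-off between the two bounds, if finite, is a power law with a computable rational exponent, up to polylogarithmic factors. To prove it we delete the counters and let the players bet on them. A player who wins the original game with a polylogarithmic margin can make money in the betting game. The value of the betting game is a semialgebraic function of the two bounds, and semialgebraic functions grow like rational powers.

\subsection{Many ways to count}
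\label{subsec:related}

Quantitative robustness of discrete systems has mostly been studied with linear gains. Bloem et al.~\cite{Bloem} optimize the ratio of system errors to environment errors, and Tabuada et al.~\cite{TCRM} adapt input--output stability to transducers. In both cases the designer supplies costs that accumulate along the execution. The release operator opens and closes scopes, so that its count restarts, and this produces nonlinear gains as in~\eqref{eq:example}. Fisman and Sudit~\cite{FS} refine the five values in another direction, by ranking lasso words with respect to an $\omega$-regular language.

Our way of counting is that of cost LTL, due to Kuperberg~\cite{Kup} and, on infinite words, to Kuperberg and Vanden Boom~\cite{KV}. It belongs to Colcombet's theory of regular cost functions~\cite{Col}, which also includes games with counters~\cite{CL,FHKS}. That theory decides whether one quantity is bounded by \emph{some} function of another, and by design it does not retain the function. Assume--guarantee synthesis for Prompt-LTL~\cite{FMMV} likewise asks whether bounds exist.

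The closest results on orders of growth concern automata on finite words. Colcombet and Daviaud~\cite{CD} proved that domination between distance automata is always affine. Colcombet, Daviaud and Zuleger~\cite{CDZ} proved that the longest word of value at most $n$ in a max-plus automaton, if it always exists, has length $\Theta(n^\alpha)$ for a computable rational $\alpha$. Daviaud, Purser and Tcheng~\cite{DPT} decided affine domination between max-plus automata. These proofs factorize a single word, and no opponent interferes with its choice. To our knowledge, even the existence of an exponent was not known for games with resettable counters on both sides.

Several of our tools are borrowed. The use of real algebraic geometry on Shapley's equations~\cite{Sha} goes back to Bewley and Kohlberg~\cite{BK}. Enforcing a constraint by a gambler who reinvests is the method of game-theoretic probability~\cite{SV}. We also use latest appearance records~\cite{GTW,CL} and the usual encoding of priorities by weights~\cite{Jur}. The passage from formulae to games combines temporal testers~\cite{PZ}, marks in the style of the alternating-color technique~\cite{KPV}, and the online choice of runs from~\cite{Col,Boj}.

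\subsection{Outline of the paper}

Section~\ref{sec:prelims} collects the background. Section~\ref{sec:counting} defines the optimal gain and states the main results. Section~\ref{sec:games} proves the theorem on games, and Section~\ref{sec:rltl} transfers it to rLTL. Section~\ref{sec:cases} works out two case studies, and Section~\ref{sec:conclusion} lists what remains open. One technical construction is placed in the appendix.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}

Let $\N=\{0,1,\dots\}$ and let $\AP$ be a finite set of atomic propositions. A word is a sequence $\sigma=\sigma_0\sigma_1\dots$ of subsets of $\AP$, and $\sigma_{i..}$ is its suffix from position $i$. For a vector $w$ we write $w_{\le i}=(w_1,\dots,w_i)$. For subsets of $\N\cup\{\infty\}$ we put $\sup\emptyset=0$ and $\min\emptyset=\infty$.

\subsection{Review of rLTL}

Let $\Frag$ be the set of rLTL formulae built from $\AP$, \textit{true} and \textit{false} by $\neg$, $\wedge$, $\vee$, next $\odot$, robust until $\runtil$ and robust release $\rrelease$. Robust eventually and robust always are the abbreviations $\reventu\eta=\mathit{true}\runtil\eta$ and $\ralways\eta=\mathit{false}\rrelease\eta$. The efficient fragment of~\cite[Section~6]{APNT} consists of $\Frag$ and the implications~\eqref{eq:spec} with $\varphi,\psi\in\Frag$. It also admits inner implications $\theta\rimplies\eta$ with no always or release in $\theta$. These are shown there to equal $\neg\theta\vee\eta$, and we read them so.

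The value $V(\sigma,\varphi)$ lies in the chain $0000\prec0001\prec0011\prec0111\prec1111$. Its $j$-th bit is the truth value of an LTL formula $\varphi^{(j)}$, and our theorems concern the first two bits. For $\varphi\in\Frag$, the formula $\varphi^{(1)}$ is $\varphi$ with the dots erased. The map $\varphi\mapsto\varphi^{(2)}$ commutes with $\wedge$, $\vee$, next and until, agrees with $\varphi\mapsto\varphi^{(1)}$ on atoms and negations, and satisfies
\[
(\theta\rrelease\eta)^{(2)}=\Diamond\theta^{(2)}\vee\Diamond\Box\eta^{(2)} .
\]

\subsection{Games and semialgebraic functions}

Every $\omega$-regular language, and in particular every LTL formula, is effectively recognized by a deterministic parity automaton. In a finite parity game, one of the two players has a positional winning strategy. See~\cite{GTW} for both facts.

A set or function is \emph{semialgebraic} if it is first-order definable in the ordered field $\R$. We use three classical facts~\cite{BPR}. The first-order theory of this field is decidable. A semialgebraic subset of $\R$ is a finite union of intervals and points. A positive semialgebraic function $\mu$ on a ray $(a,\infty)$ has a Puiseux expansion at infinity, so that $\mu(n)=\Theta(n^\alpha)$ for a rational $\alpha$.

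\section{Counting violations}
\label{sec:counting}

\subsection{A counting semantics}

We refine the value $0111$ by replacing ``finitely many'' with ``at most $n$''.

\begin{definition}[Satisfaction with tolerance $n$]
For $n\in\N$ and $\varphi\in\Frag$, define $\sigma\models_n\varphi$ by induction.
\begin{itemize}
\item If $\varphi$ is an atom, a constant or a negation, it means that $\sigma$ satisfies $\varphi^{(1)}$.
\item For $\wedge$, $\vee$, $\odot$ and $\runtil$, the clauses are those of LTL.
\item The \emph{scope} of $\theta\rrelease\eta$ is the set of $j\ge0$ such that $\sigma_{i..}\not\models_n\theta$ for all $i<j$. We have $\sigma\models_n\theta\rrelease\eta$ if at most $n$ positions $j$ of the scope have $\sigma_{j..}\not\models_n\eta$.
\end{itemize}
The \emph{violation} of $\varphi$ on $\sigma$ is $\cost{\varphi}(\sigma)=\min\{n:\sigma\models_n\varphi\}$.
\end{definition}

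By induction, $\models_n$ implies $\models_{n+1}$. For example, $\cost{\ralways p}$ is the number of positions where $p$ fails. A subformula $\theta\rrelease\eta$ that occurs outside all negations is a \emph{counting subformula}, and $\eta$ is its \emph{counted condition}. A formula is \emph{flat} if all its counted conditions are Boolean combinations of atoms.

\begin{proposition}
Let $\varphi\in\Frag$. Then $\cost{\varphi}(\sigma)=0$ if and only if $V(\sigma,\varphi)=1111$. If $\cost{\varphi}(\sigma)<\infty$, then $V(\sigma,\varphi)\succeq0111$, and the converse holds for ultimately periodic $\sigma$.
\end{proposition}

\begin{proof}
The relation $\models_0$ is the LTL semantics. The other claims follow by induction on $\varphi$, and only release needs comment. Let $\sigma\models_n\theta\rrelease\eta$. Either $\theta$ holds somewhere with tolerance $n$, or the scope is $\N$ and $\eta$ fails finitely often. This gives $(\theta\rrelease\eta)^{(2)}$. Conversely, an ultimately periodic word has finitely many suffixes. For all large $n$, the relation $\models_n$ therefore agrees on all of them with the second bit of $\theta$ and of $\eta$. If $(\theta\rrelease\eta)^{(2)}$ holds, the number of failures in the scope is then finite and independent of $n$.
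\end{proof}

\subsection{The optimal gain}

Partition $\AP$ into inputs $I$ and outputs $O$. A \emph{controller} is any map $(2^I)^+\to2^O$. Its \emph{executions} are the words whose outputs it produces in response to their inputs. We allow an additional LTL formula $\zeta$ that all executions must satisfy, and call a controller \emph{admissible} if they do. For instance, $\zeta$ can say that~\eqref{eq:spec} has the rLTL value $1111$.

\begin{problem}[Optimal gain]
\label{prob:gain}
Given $\varphi,\psi\in\Frag$ and $\zeta$, determine the growth of
\[
\gamma(n)=\min_{\text{admissible }\mathcal C}\ \sup\big\{\cost{\psi}(\sigma):\sigma\text{ is an execution of }\mathcal C,\ \cost{\varphi}(\sigma)\le n\big\}.
\]
\end{problem}

The function $\gamma$ is nondecreasing. The minimizing controller may depend on $n$.

\subsection{Main results}

\begin{theorem}
\label{thm:rltl}
Given $\varphi,\psi\in\Frag$ and an LTL formula $\zeta$, it is decidable whether $\gamma(n)$ is finite for all $n$. Suppose that it is.
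\begin{enumerate}
\item The limit $\alpha=\lim_{n\to\infty}\log(1+\gamma(n))/\log n$ exists, is finite, and can be computed to any prescribed precision.
\item If $\varphi$ and $\psi$ are flat, then $\alpha$ is rational and can be computed exactly. Moreover, for some $C$ and all large $n$,
\[
n^\alpha/\log^Cn\le1+\gamma(n)\le n^\alpha\log^Cn .
\]
\end{enumerate}
\end{theorem}

The underlying result makes no reference to logic.

\begin{definition}[Counter game]
A \emph{counter game} $G$ is played on a finite directed multigraph without dead ends, with states $Q$ and initial state $q_0$. There are $d\ge1$ counters, initially zero. Each state and each counter belongs to Eve (the system) or to Adam (the environment), and the owner of the current state chooses the next edge. An edge $e$ has a priority $p(e)\in\{0,\dots,k\}$. It increments a set of counters, all of the same player, and then resets a set of counters.

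In $G(n,m)$, Adam \emph{overflows} when one of his counters exceeds $n$, and Eve overflows when one of hers exceeds $m$. The first player to overflow loses. If nobody overflows, Eve wins exactly when the largest priority seen infinitely often is even. The \emph{gain} of $G$ is $\gamma_G(n)=\min\{m\in\N:\text{Eve wins }G(n,m)\}$.
\end{definition}

We allow real bounds $n,m\ge0$. The game $G(n,m)$ is a finite parity game on \emph{configurations}, that is, states together with counter values within the bounds. A win for Eve persists when $n$ decreases or $m$ increases.

\begin{theorem}
\label{thm:games}
Given a counter game $G$, it is decidable whether $\gamma_G(n)$ is finite for all $n$. If it is, one can compute a rational $\alpha\ge0$ such that, for some $C$ and all $n\ge2$,
\begin{equation}
\label{eq:powerlaw}
\frac{n^\alpha}{C\log^{d\alpha}n}\le1+\gamma_G(n)\le Cn^\alpha\log^dn .
\end{equation}
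Moreover, for some $C'$, a single strategy of Eve wins $G(n,C'n^\alpha\log^{d+1}n)$ for all $n\ge2$.
\end{theorem}

\section{The power law for counter games}
\label{sec:games}

Fix a counter game $G$. Constants in this section may depend on $G$, but not on $n$ or $m$. We arrange the counters in levels, define the betting game, show that its value is semialgebraic, and show that the sign of the value nearly determines the winner of $G(n,m)$.

\subsection{Arranging the counters in levels}

Add to the state a list of the $d$ counters. Each edge moves the counters that it resets to the end of the list and keeps the order of the others. This does not change the gain, and from now on $Q$ denotes the enlarged set of states.

Positions in the list refer to the source state of an edge. The \emph{level} $\ell(e)$ is the least position of a counter reset by $e$, or $d+1$ if there is none. For $1\le i\le d+1$, let $x_i(e)=1$ if $e$ increments a counter of Eve in a position at most $i$, and let $x_i(e)=0$ otherwise. Define $y_i(e)$ likewise for Adam. Note that $x_i\le x_{i+1}$ and $y_i\le y_{i+1}$.

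Cutting a finite play after each edge of level at most $i$ divides it into \emph{$i$-blocks}. The $(d+1)$-blocks are single edges. For $i\le d$, each $i$-block is a sequence of $(i+1)$-blocks. Eve's \emph{load} in an $i$-block is the sum of $x_i$ over its edges, and Adam's load is the sum of $y_i$.

\begin{lemma}
\label{lem:levels}
Consider one player in a finite play. If the player's counters never exceed $M$, then all the player's loads are at most $dM$. If all the player's loads are at most $M$, then the player's counters never exceed $dM$.
\end{lemma}

\begin{proof}
Before the last edge of an $i$-block, the counters in positions at most $i$ are neither moved nor reset. This gives the first claim. For the second, the position of a counter can only decrease between two of its resets. While it is in position $i$, any edge of level at most $i$ resets it or lowers its position. Hence its increments in position $i$ lie in a single $i$-block, and there are $d$ positions.
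\end{proof}

\subsection{The betting game}

For real $n,m\ge1$, put
\[
N=n+m,\qquad B=N^{d+1},\qquad T=B^{k+3},\qquad\delta=T^{-3}.
\]

\begin{definition}[Betting game]
A position consists of a state $q$ and a vector of \emph{stakes} $w\in[0,1]^d$. Play starts at $(q_0,0)$ and repeats the following.
\begin{enumerate}
\item The owner of $q$ chooses an edge $e$, and Adam pays Eve the signed amount
\[
r(e,w)=(-1)^{p(e)}B^{p(e)-k-1}+\sum_{i=1}^dw_i\Big(\frac{y_i(e)}{dn}-\frac{x_i(e)}{dm}\Big).
\]
\item The stakes $w_i$ with $i\ge\ell(e)$ are set to $0$.
\item If $\ell(e)=i+1\ge2$, there is a \emph{negotiation} on $w_i$. First Eve and then Adam may replace its current value $s$ by any $s'\in[0,1]$. A player who does so pays the other the fee $4s+s'$.
\end{enumerate}
\end{definition}

Thus $w_i$ is a price on increments. It expires with the current $i$-block, and it can be changed only between $(i+1)$-blocks, when all later stakes are zero. We call the first term of $r$ the \emph{parity payment}. Note that $|r|\le2$.

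After each payment $r$, we discount the future by the factor $1-\delta$. Eve's value $v(q,w)$ is defined by the Shapley equations
\begin{equation}
\label{eq:shapley}
v(q,w)=\opt_{e:\,q\to q'}\Big(r(e,w)+(1-\delta)\,u_{\ell(e)-1}\big(q',w_{\le\ell(e)-1}\big)\Big),
\end{equation}
where $\opt$ is $\max$ at Eve's states and $\min$ at Adam's. Here $u_i$ is the value before a negotiation on $w_i$. To write it out, put $V_d=v$ and, for $0\le i<d$ and $s$ ranging over $[0,1]$,
\begin{equation}
\label{eq:aggregate}
\begin{aligned}
V_i(q,w_{\le i})&=V_{i+1}(q,w_{\le i},0),\\
A_i(q,w_{\le i})&=\inf_s\big(V_{i+1}(q,w_{\le i},s)+s\big),\\
E_i(q,w_{\le i})&=\sup_s\big(\min\{V_{i+1}(q,w_{\le i},s),\,A_i(q,w_{\le i})+4s\}-s\big).
\end{aligned}
\end{equation}
Then $u_0=V_0$ and, with the arguments omitted,
\begin{equation}
\label{eq:u}
u_i=\max\big\{\min\{V_i,\,A_{i-1}+4w_i\},\ E_{i-1}-4w_i\big\}\qquad(1\le i\le d).
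\end{equation}
The maps $v\mapsto u_i$ are nonexpansive in the supremum norm and preserve continuity. So~\eqref{eq:shapley} is the fixed-point equation of a contraction. It has a unique bounded solution, this solution is continuous, and all the extrema are attained.

Fix $q$ and $w_{\le i-1}$, and let $g=\min_sV_i(q,w_{\le i-1},s)$. Then $g\le A_{i-1}\le g+1$, so the inner minimum in~\eqref{eq:u} lies in $[g,g+5]$ and $E_{i-1}\le g+5$. Hence
\begin{equation}
\label{eq:osc}
|u_i(q,w_{\le i-1},s)-u_i(q,w_{\le i-1},s')|\le5\qquad\text{for all }s,s'\in[0,1].
\end{equation}

Write $\nu(n,m)=v(q_0,0)$. The unknown in~\eqref{eq:shapley} is a function of the stakes, so the system is infinite. However, the fee is a sum of a term in $s$ and a term in $s'$. This is why all future changes of a stake are summarized by the finitely many numbers $A_i$ and $E_i$, and it leads to the next lemma.

\begin{lemma}
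\label{lem:semialgebraic}
The function $\nu$ is semialgebraic on $[1,\infty)^2$, and a defining formula can be computed from $G$.
\end{lemma}

\begin{proof}
For $i<d$, let $X_i(w_{\le i})\in\R^{3|Q|}$ list $V_i,A_i,E_i$ at all states. Let $X_d(w)\in\R^{|Q|}$ list $V_d$. By~\eqref{eq:shapley} and~\eqref{eq:u}, the equation for $X_d(w)$ involves only $n,m,w$ and the vectors $X_0,X_1(w_{\le1}),\dots,X_d(w)$. By~\eqref{eq:aggregate}, the equation for $X_i(w_{\le i})$ with $i<d$ involves only the function $s\mapsto X_{i+1}(w_{\le i},s)$.

Given $w_{\le i}$ and arbitrary vectors $\xi_0,\dots,\xi_{i-1}$, consider the equations for those $X_j(w')$ with $j\ge i$ and $w'$ extending $w_{\le i}$. In them, replace each $X_h(w_{\le h})$ with $h<i$ by the constant $\xi_h$. This subsystem is again a contraction in $V_d$, so it has a unique bounded solution. The bound can be chosen to depend only on $\delta$ and the $\xi_h$. Let $F_i(\xi_0,\dots,\xi_{i-1},w_{\le i})$ be the component $X_i(w_{\le i})$ of that solution.

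We show by downward induction that $F_i$ is effectively semialgebraic, jointly in its arguments and $n,m$. The function $F_d$ is the unique solution of finitely many semialgebraic equations. For $i<d$, consider the vectors $\xi$ that equal the result of applying~\eqref{eq:aggregate} to
\[
s\longmapsto F_{i+1}(\xi_0,\dots,\xi_{i-1},\xi,w_{\le i},s).
\]
This is a first-order condition on $\xi$. The vector $F_i$ satisfies it, because a solution of the subsystem for $w_{\le i}$ restricts to a solution for each $(w_{\le i},s)$. Conversely, if $\xi$ satisfies it, then $\xi$ and the solutions for all $(w_{\le i},s)$ together form a bounded solution for $w_{\le i}$. Hence $\xi=F_i$, and the condition defines $F_i$. Finally, $\nu$ is a coordinate of $F_0$.
\end{proof}

\subsection{The winner can make money}

In the betting game, \emph{time} $t$ is the moment after the payment for the $t$-th edge and before the ensuing negotiation. \emph{Earnings} are always net and undiscounted. Define constants
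\[
H_{d+2}=0,\qquad H_\ell=|Q|(H_{\ell+1}+13)+H_{\ell+1}\quad(1\le\ell\le d+1),\qquad H=H_1+1 .
\]

\begin{lemma}
\label{lem:earn}
There is a constant $c$ such that the following holds for all large $N$, with $\Lambda=c\log^dN$. If Eve wins $G(\Lambda n,m)$, then in the betting game she can force her earnings to be at least $H$ at some time $\tau\le T$. The same holds for Adam if he wins $G(n,\Lambda m)$.
\end{lemma}

\begin{proof}
Put
\[
\varepsilon=\frac1{3dT},\qquad t_j=\min\{1,(4/3)^j\varepsilon\},\qquad J=\lceil\log_{4/3}(1/\varepsilon)\rceil+H+5 .
\]
Since $J=O(\log N)$, we can choose $c$ so that $\Lambda\ge d^2(6J)^d$. For large $N$, both games in the statement have at most $|Q|(\Lambda N+1)^d\le B$ configurations.

Call the winner $P$. We \emph{normalize} loads by dividing Eve's by $dm$ and Adam's by $dn$. Player $P$ chooses edges by a positional winning strategy. By Lemma~\ref{lem:levels}, the normalized loads of $P$ are at most $1$ as long as $P$ has not overflowed.

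\emph{Bookkeeping.} Fix an $i$-block with $i\le d$. While a stake $s'$ is in force on $w_i$, the increments of $P$ cost $P$ at most $s'$ in total. We charge this amount as soon as the stake is placed, by either player. The resulting \emph{balance} of the block is a lower bound on what $P$ earns from $w_i$ and its fees in this block. It starts at $0$ and changes as follows.
\begin{itemize}
\item An edge adds the current stake times the opponent's normalized increment.
\item A change from $s$ to $s'$ by the opponent adds $(4s+s')-s'=4s$.
\item A change from $s$ to $s'$ by $P$ subtracts $4s+2s'$.
\end{itemize}

\emph{The bets.} Player $P$ divides the block into phases. Phase $0$ begins at $P$'s first turn in a negotiation on $w_i$. Phase $j$ is completed, and phase $j+1$ begins, at the first such turn by which the opponent's normalized load within phase $j$ has reached $4$. At the beginning of phase $j$, if the stake is below $t_j/4$, then $P$ replaces it by $t_j$, which subtracts at most $3t_j$. At all other times $P$ leaves the stake alone.

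Let $s^*$ be the stake just after this decision. A completed phase adds at least $4s^*$, either through the opponent's first change of stake or, if there is none, through the opponent's load. If $P$ raised the stake then $s^*=t_j$, and otherwise $s^*\ge t_j/4$. In both cases the completed phase yields a net amount of at least $t_j$. So throughout phase $j$ the balance is at least
\[
t_0+\dots+t_{j-1}-3t_j .
\]
This expression is nondecreasing in $j$, because $3t_{j+1}\le4t_j$. Hence the balance is always at least $-3\varepsilon$. Once $J$ phases are completed it is at least $H+2$, since at least $H+5$ of them have $t_j=1$.

\emph{The opponent's counters.} Suppose that no block has completed $J$ phases by time $t$. We claim that the opponent's normalized load in each $i$-block is at most $\Lambda_i=(6J)^{d+1-i}$. This is clear for $i=d+1$. For $i\le d$, an $i$-block consists of its first $(i+1)$-block and at most $J$ phases. Each phase has load less than $4$ before its last $(i+1)$-block. Since $x_i\le x_{i+1}$ and $y_i\le y_{i+1}$, the total is at most $\Lambda_{i+1}+J(4+\Lambda_{i+1})\le\Lambda_i$, as claimed. By Lemma~\ref{lem:levels} and the choice of $\Lambda$, the opponent has not overflowed by time $t$. As the strategy of $P$ is winning, $P$ has not overflowed by time $t+1$.

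\emph{The parity payments.} A simple cycle of configurations that is reachable under the strategy has at most $B$ edges, and its largest priority favors $P$. Its parity payments therefore give $P$ at least $B^{-k-1}$. A play without overflow decomposes into such cycles and a simple path of at most $B-1$ edges. Each edge costs $P$ at most $1/B$ in parity payments.

\emph{Conclusion.} Let $\tau$ be the first time at which some block has completed $J$ phases, or $\lfloor T\rfloor$ if this has not happened by then. Up to time $\tau$ there are at most $dT$ blocks with a balance, so the negative balances sum to at least $-1$. If some block has completed $J$ phases, its balance is at least $H+2$. In that case the parity payments total at least $-1$, because nobody has overflowed by time $\tau-1$. Otherwise nobody has overflowed by time $\lfloor T\rfloor$, and the parity payments total at least
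\[
(T/B-2)B^{-k-1}-1\ge B-3\ge H+1 .
\]
In both cases $P$ has earned at least $H$.
\end{proof}

\begin{lemma}
\label{lem:sign}
Let $N$ be large. If Eve can force her earnings to be at least $H$ at some time $\tau\le T$, then $\nu(n,m)>0$. If Adam can do so, then $\nu(n,m)<0$.
\end{lemma}

\begin{proof}
Let $P$ be the player in question, and measure values and payments from the side of $P$. Let $P$ follow the given strategy, and let the opponent always make a choice that attains the optimum in~\eqref{eq:shapley}--\eqref{eq:u}. Let $U_t$ be the value at time $t$. Up to sign, $U_0$ is $\nu(n,m)$, and after an edge of level $\ell$ the value is given by $u_{\ell-1}$. Call the passage from time $t$ to time $t+1$ a \emph{step}, and let $g_t$ be what $P$ earns in it. Then $|g_t|\le7$ and
\[
U_t\ge g_t+(1-\delta)U_{t+1}.
\]

Suppose that $U_0\le0$. Then $U_t\le7t(1-\delta)^{-t}\le14T$ for $t\le T$, so $\delta U_t\le1/T$. Summing the displayed inequalities gives
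\begin{equation}
\label{eq:telescope}
g_t+\dots+g_{t'-1}\le U_t-U_{t'}+1\qquad(t\le t'\le\tau).
\end{equation}

We claim that $P$ earns at most $H_\ell$ in any stretch of consecutive steps up to time $\tau$ whose edges all have level at least $\ell$. For $\ell=d+2$ the stretch is empty. For smaller $\ell$, go to the first edge of level $\ell$, which earns at most $H_{\ell+1}+7$. From there, go to the last edge of level $\ell$ in the stretch that has the same target state. The stakes $w_1,\dots,w_{\ell-2}$ do not change in between. By~\eqref{eq:osc}, the values after these two edges differ by at most $5$, and for $\ell=1$ they are equal. By~\eqref{eq:telescope}, this part earns at most $6$. After at most $|Q|$ repetitions no edge of level $\ell$ is left, and the remainder earns at most $H_{\ell+1}$. This proves the claim.

For $\ell=1$ it says that $P$ has earned at most $H_1<H$ at time $\tau$, a contradiction.
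\end{proof}

\subsection{Proof of Theorem~\ref{thm:games}}

Lemmas~\ref{lem:earn} and~\ref{lem:sign}, together with determinacy, show that for large $N$,
\begin{equation}
\label{eq:sandwich}
\text{Eve wins }G(\Lambda n,m)\ \Longrightarrow\ \nu(n,m)>0\ \Longrightarrow\ \text{Eve wins }G(n,\Lambda m).
\end{equation}
Since $\Lambda$ depends on $m$, we also need a rough bound, obtained by a standard argument.

\begin{lemma}
\label{lem:rough}
For $n\ge1$, if $\gamma_G(n)$ is finite, then it is $O(n^d)$.
\end{lemma}

\begin{proof}
Record Adam's counters in the state, and let his overflow end the play with a win for Eve. On infinite plays, require the parity condition, and require that each of Eve's counters be reset infinitely often if it is incremented infinitely often. If Eve wins some $G(n,m)$, she wins this game. Its objective is recognized by a deterministic parity automaton independent of $n$. So she wins positionally in a product with $O(n^d)$ positions. Under this strategy, no reachable cycle increments one of her counters without resetting it. Her counters are therefore bounded by the number of positions.
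\end{proof}

\emph{The exponent.} Let $\mu(n)=\inf\{m\ge1:\nu(n,m)>0\}$. By Lemma~\ref{lem:semialgebraic}, either $\mu(n)=\infty$ for all large $n$, or $\mu(n)=\Theta(n^\alpha)$ for a rational $\alpha\ge0$. We can decide which case holds. In the second case we find $\alpha$ by testing the first-order sentence ``$\mu(n)^b=\Theta(n^a)$'' for all integers $a\ge0$, $b\ge1$ in turn.

Suppose that $\mu(n)=\Theta(n^\alpha)$. For large $n$, pick $m\le\mu(n)+1$ with $\nu(n,m)>0$. Then~\eqref{eq:sandwich} gives $\gamma_G(n)\le\Lambda m=O(n^\alpha\log^dn)$. In particular $\gamma_G$, being nondecreasing, is finite everywhere.

Conversely, suppose that $\gamma_G$ is finite everywhere. Let $c'=c(d+2)^d$ and $m=1+\gamma_G(c'n\log^dn)$. By Lemma~\ref{lem:rough}, $n+m\le n^{d+2}$ for large $n$, so $\Lambda\le c'\log^dn$. Thus Eve wins $G(\Lambda n,m)$, and~\eqref{eq:sandwich} gives
\[
\mu(n)\le1+\gamma_G(c'n\log^dn).
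\]
Hence $\mu$ is eventually finite, which settles decidability. Applying the last inequality at $n/(c'\log^dn)$ gives the lower bound in~\eqref{eq:powerlaw}.

\emph{One strategy for all $n$.} Let $G_q$ be the game started in $q$. Let $Z$ be the set of states $q$ for which $\gamma_{G_q}$ is finite everywhere, with exponent at most $\alpha$. By~\eqref{eq:powerlaw}, there are an integer $n_0\ge2$ and a function $\Gamma(n)=C_0n^\alpha\log^dn$ such that, for $n\ge n_0$,
\[
\gamma_{G_q}(2n+1)\le\Gamma(n)\quad(q\in Z),\qquad\gamma_{G_q}(n)>\Gamma(n)\quad(q\notin Z).
\]
Put $n_j=2^jn_0$. Eve plays in stages, and stage $j$ starts in a state $q\in Z$. She imagines all counters to be zero and follows a winning strategy for $G_q(2n_j+1,\Gamma(n_j))$. The stage ends with the first edge on which one of Adam's imagined counters reaches $n_j+1$.

At that moment she is in a winning configuration, with some state $q'$, and each of Adam's counters has room for $n_j$ more increments. Continuing the same strategy would therefore win $G_{q'}(n_j,\Gamma(n_j))$. So $q'\in Z$, and the next stage can start.

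While Adam's true counters stay at most $n$, there are $O(\log n)$ stages, all with $n_j\le\max\{n_0,2n\}$. Eve's true counters are at most the sum of the $\Gamma(n_j)$, which is $O(n^\alpha\log^{d+1}n)$. If Adam never exceeds $n$, the last stage lasts forever without an overflow, so the parity condition holds. This completes the proof of Theorem~\ref{thm:games}.\qed

\section{From \textnormal{r}LTL to counter games}
\label{sec:rltl}

Whether a counted condition fails at a position can depend on the future, whereas the counters of a game are updated at once. We bridge this gap with monitors.

\begin{definition}[Monitor]
A \emph{monitor} is a nondeterministic finite automaton that never blocks and processes each letter by a bounded, nonzero number of transitions. Transitions may increment and reset counters, but never test them. The accepting runs form an $\omega$-regular set. A \emph{rule} resolves the nondeterminism using only the letters read so far.

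A monitor \emph{measures $\chi\in\Frag$ between $f$ and $g$} if, for every integer $L\ge1$:
\begin{enumerate}
\item some rule keeps the counters at most $L$ on every word, and accepts every word with $\cost{\chi}\le f(L)$;
\item every word that has an accepting run with counters at most $L$ satisfies $\cost{\chi}\le g(L)$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:monitor}
Let $\chi\in\Frag$. One can compute a constant $c$ and, for every integer $b\ge1$, a monitor that measures $\chi$ between $(L+1)^b$ and $(L+1)^{b+c}$. If $\chi$ is flat, one can compute a monitor that measures it between $L$ and $2L+1$.
\end{proposition}

The point is that $c$ does not depend on $b$. We prove the proposition in the next two subsections.

\subsection{Replacing counts by marks}

List the counting subformulae of $\chi$ as $\theta_j\rrelease\eta_j$ for $1\le j\le\kappa$, inner ones first. Take new propositions $\mk_1,\dots,\mk_\kappa$, called \emph{marks}. We translate $\chi$ and its subformulae $\theta$ outside negations into LTL formulae $\hat\theta$. The translation erases the dots, except that the $j$-th counting subformula becomes
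\[
\neg\Big(\neg\hat\theta_j\until\big(\mk_j\wedge\neg\hat\theta_j\wedge\Next(\neg\hat\theta_j\until\mk_j)\big)\Big).
\]
This says that $\mk_j$ occurs at most once in the scope delimited by $\hat\theta_j$.

In a marked word, a \emph{$j$-fault} is a position where $\hat\eta_j$ is false. The marking is \emph{$M$-dense} if, for each $j$, every interval without $\mk_j$ contains at most $M$ $j$-faults. It is \emph{$M$-regular} if each $\mk_j$ occurs exactly at every $(M+1)$-th $j$-fault. Since $\hat\eta_j$ mentions only marks with smaller indices, each word has exactly one $M$-regular marking. That marking is $M$-dense.

\begin{lemma}
\label{lem:marks}
If $\sigma\models_M\chi$, then the $M$-regular marking of $\sigma$ satisfies $\hat\chi$. If some $M$-dense marking of $\sigma$ satisfies $\hat\chi$, then $\sigma\models_{2M+1}\chi$.
\end{lemma}

\begin{proof}
We prove both implications for all translated subformulae at all positions, by induction. Only $\theta_j\rrelease\eta_j$ needs an argument.

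For the first implication, the scope delimited by $\hat\theta_j$ is contained in the scope at tolerance $M$, and each $j$-fault is a failure of $\eta_j$ at tolerance $M$. So the former scope contains at most $M$ $j$-faults, and hence at most one $\mk_j$.

For the second, the scope at tolerance $2M+1$ is contained in the scope delimited by $\hat\theta_j$, and each failure of $\eta_j$ at that tolerance is a $j$-fault. An interval with at most one $\mk_j$ contains at most $2M+1$ $j$-faults.
\end{proof}

If $\chi$ is flat, the $j$-faults can be read from the current letter. The monitor guesses the marks, resets counter $j$ at $\mk_j$, and increments it at the $j$-faults without $\mk_j$. It accepts if the marked word satisfies $\hat\chi$. The rule produces the $L$-regular marking. By Lemma~\ref{lem:marks}, this proves the flat case of Proposition~\ref{prop:monitor}.

\subsection{Following all runs of a temporal tester}

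In general, let $\Phi$ be the set of subformulae of $\hat\chi,\hat\eta_1,\dots,\hat\eta_\kappa$, and let $S=2^\Phi$. As in a temporal tester, the expansion laws of LTL determine the set $s_t\in S$ of formulae true at position $t$ from the letter $\sigma_t$, the set of marks $K_t$, and $s_{t+1}$. We write
\begin{equation}
\label{eq:back}
s_t=\back(\sigma_t,K_t,s_{t+1}).
\end{equation}
The function $\back$ is defined on all arguments, and it computes the value of each formula from its subformulae alone.

At position $t$, the monitor guesses a function $a_t$ that assigns a set of marks to each $s\in S$. A \emph{thread} is a finite or infinite sequence $s_0s_1\dots$ satisfying~\eqref{eq:back} with $K_t=a_t(s_{t+1})$. At each time, exactly one thread ends in each $s\in S$. A $j$-fault of a thread is a position $t$ already read with $\hat\eta_j\notin s_t$.

Let the register $z_j(s)$ hold the number of $j$-faults since the last $\mk_j$, or since the start, on the thread ending in $s$. At each position, every register simultaneously receives either $0$, or the old value of some register plus $0$ or $1$. Call such an assignment an \emph{update}. It is determined by $\sigma_t$ and $a_t$. Counters cannot be copied, but they can follow updates approximately.

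\begin{lemma}
\label{lem:registers}
For all $W,b\ge1$, one can construct a monitor that reads updates of $W$ registers, initially zero, and has the following properties for every $L\ge1$.
\begin{enumerate}
\item Some rule keeps the counters at most $L$ on every input, and accepts if the registers never exceed $(L+1)^b$.
\item If an accepting run keeps the counters at most $L$, then the registers never exceed $W(L+1)^{b+W+1}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:registers}. We take $W=\max\{1,\kappa|S|\}$. The monitor for $\chi$ feeds the updates to the monitor of Lemma~\ref{lem:registers}. It accepts if that monitor accepts and there is an infinite thread with $\hat\chi\in s_0$ that lists the true formulae of its own marked word. The latter condition is a projection of an $\omega$-regular condition, so it is $\omega$-regular.

Consider an accepting run with counters at most $L$. Its thread gives a marking that satisfies $\hat\chi$ and is $W(L+1)^{b+W+1}$-dense. By Lemma~\ref{lem:marks}, $\cost{\chi}\le(L+1)^{b+c}$ with $c=2W+3$.

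It remains to give the rule. Let $M=(L+1)^b$. Given $\sigma_0\dots\sigma_t$ and $s\in S$, there is exactly one sequence $(K_0,s_0),\dots,(K_t,s_t)$ that satisfies~\eqref{eq:back} with $s_{t+1}=s$ and is $M$-regular with respect to its own faults. Indeed, the marks with indices below $j$ determine the values of $\hat\eta_j$ backwards from $s$, and these determine the positions of $\mk_j$. The rule sets $a_t(s)=K_t$.

By uniqueness, these sequences are closed under truncation, so they are exactly the finite threads. The registers therefore never exceed $M$, and we use the rule of Lemma~\ref{lem:registers} for the remaining choices. By uniqueness again, the true formulae of the $M$-regular marking of $\sigma$ form an infinite thread. If $\cost{\chi}(\sigma)\le M$, this thread has $\hat\chi\in s_0$ by Lemma~\ref{lem:marks}, and the run is accepting. This proves Proposition~\ref{prop:monitor}.

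\subsection{Proof of Theorem~\ref{thm:rltl}}

Take monitors that measure $\varphi$ and $\psi$ between $f$ and $g$, and form a counter game $G$ as follows. In each round Adam chooses the inputs and Eve the outputs. Then Adam chooses the transitions of the monitor for $\varphi$, whose counters he owns, and Eve does the same for $\psi$. Eve's objective is that the word satisfy $\zeta$ and that her run be accepting if his is. A product with a deterministic automaton turns this into a parity condition. For integers $L,M\ge1$ we claim that
\begin{align}
\gamma_G(L)\le M\ &\Longrightarrow\ \gamma(f(L))\le g(M),\label{eq:transfer1}\\
\gamma(g(L))\le f(M)\ &\Longrightarrow\ \gamma_G(L)\le M.\label{eq:transfer2}
\end{align}

For~\eqref{eq:transfer1}, a controller follows a winning strategy for $G(L,M)$ and supplies Adam's transitions by the rule for $L$. Adam never overflows, so neither does Eve, and her objective holds on every execution. Thus the controller is admissible. If $\cost{\varphi}\le f(L)$, then both runs are accepting, and $\cost{\psi}\le g(M)$.

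For~\eqref{eq:transfer2}, Eve follows an optimal controller for the budget $g(L)$ and uses the rule for $M$. She never overflows, and $\zeta$ holds. If Adam's run is accepting and does not overflow, then $\cost{\varphi}\le g(L)$. Hence $\cost{\psi}\le f(M)$, and her run is accepting.

So $\gamma$ is finite everywhere if and only if $\gamma_G$ is, and this is decidable by Theorem~\ref{thm:games}. Assume that both are finite. For flat formulae, take $f(L)=L$ and $g(L)=2L+1$. Then for $n\ge3$,
\[
\gamma_G\big(\lfloor(n-1)/2\rfloor\big)-1\le\gamma(n)\le2\gamma_G(n)+3 ,
\]
and part~(2) follows from~\eqref{eq:powerlaw}.

In general, take $f(L)=(L+1)^b$ and $g(L)=(L+1)^{b+c}$, where $c$ is the larger of the constants for $\varphi$ and $\psi$. Let $\alpha_b$ be the exponent of the resulting game. Apply~\eqref{eq:transfer1} with $L=\lceil n^{1/b}\rceil$ and $M=1+\gamma_G(L)$. Apply~\eqref{eq:transfer2} with $L=\lfloor n^{1/(b+c)}\rfloor-1$ and $M=\lceil(1+\gamma(n))^{1/b}\rceil$. This yields
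\[
\frac{b}{b+c}\,\alpha_b\le\liminf_{n\to\infty}\frac{\log(1+\gamma(n))}{\log n}\le\limsup_{n\to\infty}\frac{\log(1+\gamma(n))}{\log n}\le\frac{b+c}{b}\,\alpha_b .
\]
The two middle terms are finite and independent of $b$, so the $\alpha_b$ are bounded. The outer terms are computable rationals whose difference tends to $0$ as $b\to\infty$. This proves part~(1).\qed

\section{Case studies}
\label{sec:cases}

In both studies we take $\zeta=\mathit{true}$.

\subsection{Case study 1: Faults and repairs}

Return to~\eqref{eq:example}, and cut an execution into periods after each repair. Suppose that the guarantee holds with tolerance $m$. Then there are at most $m+1$ periods. At every fault other than the last $m$ of its period, $r\rrelease\neg f$ fails with tolerance $m$, and this happens at most $m$ times in all. So there are at most $m^2+2m$ faults. Conversely, repairing at every $m$-th fault meets the guarantee with tolerance $m$ if there are at most $m^2$ faults. Thus $\gamma(n)=\Theta(\sqrt n)$.

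No fixed finite-state controller attains this growth. On an input that consists of faults only, its output is ultimately periodic. So $n$ initial faults cause either $\Omega(n)$ repairs or a period with $n-O(1)$ faults, and in both cases the violation is $\Omega(n)$. The optimal exponent therefore cannot be found by analyzing finite-state controllers one at a time.

\subsection{Case study 2: Every positive rational occurs}

For $p\ge1$, consider the flat formula
\[
D_p(a_0,\dots,a_{p-1})=\ralways\neg a_{p-1}\wedge\bigwedge_{i<p-1}\big((a_{i+1}\rrelease\neg a_i)\runtil\neg\reventu a_i\big).
\]
Write $\#a$ for the number of occurrences of $a$. If $D_p$ holds with tolerance $n$, then $\#a_{p-1}\le n$ and $\#a_i\le n(\#a_{i+1}+1)$, so $\#a_0<(n+1)^p$. Conversely, if $n\ge1$ and $\#a_0\le n^p$, then raising $a_{i+1}$ at every $n$-th $a_i$ makes $D_p$ hold with tolerance $n$.

With inputs $f,a_1,\dots,a_{p-1}$ and outputs $r_1,\dots,r_{q-1}$, take the specification
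\[
D_p(f,a_1,\dots,a_{p-1})\rimplies D_q(f,r_1,\dots,r_{q-1}).
\]
The environment can produce $\Theta(n^p)$ faults with budget $n$, and the controller can absorb $\Theta(m^q)$ faults with tolerance $m$. Hence $\gamma(n)=\Theta(n^{p/q})$.

\section{Conclusion}
\label{sec:conclusion}

The requirement that small violations of an assumption cause small violations of a guarantee has a quantitative form. For specifications in the efficient fragment of rLTL, a finite optimal gain has a growth exponent that can be computed to any precision. For flat specifications and for counter games, the exponent is a computable rational.

Several questions remain. We do not know whether the logarithmic factors in~\eqref{eq:powerlaw} are needed, or whether a specification that is not flat can have an irrational exponent. We obtain one strategy for all budgets in counter games, whereas the controller in Problem~\ref{prob:gain} is told the budget. Finally, our algorithms rely on the decision procedure for the real field, and we have not determined the complexity of computing the exponent.

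\begin{thebibliography}{99}

\bibitem{AFT} R.~Alur, E.~Filiot, and A.~Trivedi. Regular transformations of infinite strings. In \emph{LICS}, 2012.

\bibitem{APNT} T.~Anevlavis, M.~Philippe, D.~Neider, and P.~Tabuada. Being correct is not enough: efficient verification using robust linear temporal logic. \emph{ACM Trans. Comput. Log.}, 23(2), 2022. arXiv:2102.11991.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BK} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.}, 1(3), 1976.

\bibitem{Bloem} R.~Bloem, K.~Chatterjee, K.~Greimel, T.~A.~Henzinger, G.~Hofferek, B.~Jobstmann, B.~K\"onighofer, and R.~K\"onighofer. Synthesizing robust systems. \emph{Acta Informatica}, 51, 2014.

\bibitem{Boj} M.~Boja\'nczyk. Star height via games. In \emph{LICS}, 2015. arXiv:1708.03603.

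\bibitem{Col} T.~Colcombet. The theory of stabilisation monoids and regular cost functions. In \emph{ICALP}, 2009.

\bibitem{CD} T.~Colcombet and L.~Daviaud. Approximate comparison of distance automata. In \emph{STACS}, 2013.

\bibitem{CDZ} T.~Colcombet, L.~Daviaud, and F.~Zuleger. Size-change abstraction and max-plus automata. In \emph{MFCS}, 2014.

\bibitem{CL} T.~Colcombet and C.~L\"oding. Regular cost functions over finite trees. In \emph{LICS}, 2010.

\bibitem{DPT} L.~Daviaud, D.~Purser, and M.~Tcheng. The big-O problem for max-plus automata is decidable (PSPACE-complete). arXiv:2304.05229.

\bibitem{FHKS} N.~Fijalkow, F.~Horn, D.~Kuperberg, and M.~Skrzypczak. Trading bounds for memory in games with counters. In \emph{ICALP}, 2015.

\bibitem{FMMV} N.~Fijalkow, B.~Maubert, A.~Murano, and M.~Y.~Vardi. Assume-guarantee synthesis for prompt linear temporal logic. In \emph{IJCAI}, 2020.

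\bibitem{FS} D.~Fisman and E.~Sudit. $\omega$-regular robustness. arXiv:2503.12631.

\bibitem{GTW} E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{Jur} M.~Jurdzi\'nski. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Inform. Process. Lett.}, 68(3), 1998.

\bibitem{Kup} D.~Kuperberg. Linear temporal logic for regular cost functions. \emph{Log. Methods Comput. Sci.}, 10(1), 2014. arXiv:1401.1448.

\bibitem{KV} D.~Kuperberg and M.~Vanden Boom. On the expressive power of cost logics over infinite words. In \emph{ICALP}, 2012.

\bibitem{KPV} O.~Kupferman, N.~Piterman, and M.~Y.~Vardi. From liveness to promptness. \emph{Form. Methods Syst. Des.}, 34(2), 2009.

\bibitem{PZ} A.~Pnueli and A.~Zaks. On the merits of temporal testers. In \emph{25 Years of Model Checking}, LNCS 5000, Springer, 2008.

\bibitem{SV} G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

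\bibitem{Sha} L.~S.~Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39(10), 1953.

\bibitem{TCRM} P.~Tabuada, S.~Y.~Caliskan, M.~Rungger, and R.~Majumdar. Towards robustness for cyber-physical systems. \emph{IEEE Trans. Automat. Control}, 59(12), 2014.

\bibitem{TN} P.~Tabuada and D.~Neider. Robust linear temporal logic. In \emph{CSL}, LIPIcs 62, 2016. arXiv:1510.08970.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:registers}}
\label{app:registers}

We store the common history of the registers in a forest, a device familiar from streaming transducers~\cite{AFT}, and we round numbers when nodes merge.

\emph{The forest.} The leaves of the forest are the $W$ registers. Each node has a \emph{content} in $\N$, and the value of a register is the sum of the contents on its path to the root. Initially each register is an isolated node with content $0$. An update is carried out as follows.
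\begin{enumerate}
\item Create a new leaf for each register. If the register is set to $0$, the leaf is an isolated node with content $0$. Otherwise it is a child of the old leaf that the register copies, and its content is the added $0$ or $1$.
\item Delete all old nodes that have no new leaf below them.
\item While some node has exactly one child, \emph{merge} the child into it. The parent adds the child's content to its own and takes over the child's children, or its role as a leaf.
\end{enumerate}
After an update every inner node has at least two children. So there are fewer than $2W$ nodes, and depths are at most $W-1$, where roots have depth $0$. During an update there are at most $3W$ nodes, and depths are at most $W$. The depth of a node never increases. The monitor keeps the shape of the forest in its finite control.

\emph{The estimates.} Put $K=L+1$ and $D=b+W$. Each of the $3W$ slots for nodes has counters $c_0,\dots,c_D$, which are reset when the slot is freed. The \emph{estimate} of a node is $\sum_ic_iK^i$. The finite control records which counters are nonzero.

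To \emph{add $K^i$} to a node, the monitor chooses $i'$ with $i\le i'\le D$, resets $c_i,\dots,c_{i'-1}$, and increments $c_{i'}$. It may instead move to a rejecting sink, and it must do so if $i>D$. To create a leaf with content $1$, it adds $K^0$. To merge a child whose highest nonzero counter is $c_i$, it adds $K^{i+1}$ to the parent. If all the child's counters are zero, it adds nothing. A run is accepting if it avoids the sink. This description does not depend on $L$.

\emph{Property (2).} Suppose that all counters stay at most $L=K-1$ and the sink is avoided. Adding $K^i$ raises the estimate by at least
\[
K^{i'}-(K-1)(K^i+\dots+K^{i'-1})=K^i .
\]
A child whose highest nonzero counter is $c_i$ has an estimate below $K^{i+1}$. By induction, each content is at most the corresponding estimate, which is less than $K^{D+1}$. A register is a sum of at most $W$ contents, so it is at most $WK^{b+W+1}$.

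\emph{Property (1).} The rule performs ordinary addition in base $K$. It chooses the least $i'\ge i$ with $c_{i'}<L$, and it moves to the sink only if there is none. The counters then stay at most $L$, and additions are exact. We claim that each node of depth $h$ satisfies
\[
\text{estimate}\le K^{W-h}\cdot\text{content}.
\]
This holds for new leaves, and it persists when a depth decreases. A merge adds to the parent at most $K$ times the estimate of the child, which is one level deeper, so a merge preserves the claim as well. If the registers never exceed $K^b$, then neither do the contents. The result of each addition is then at most $K^D$ and fits in the counters $c_0,\dots,c_D$. Hence the sink is avoided.\qed

\end{document}
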